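\documentclass[a4paper,12pt,oneside]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}[mydef]{Proposition}
\newtheorem{mythm}[mydef]{Theorem}
\newtheorem{mycor}[mydef]{Corollary}
\newtheorem{mylemma}[mydef]{Lemma}
\theoremstyle{remark}
\newtheorem{myremark}[mydef]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dist}[2]{d\left( #1,#2 \right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\set}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bas}{\mathbf{e}}

\title{The order of projections and the limits of subregularity
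in nonconvex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study successive unrelaxed projections onto $m\geq3$ closed subsets of a
Euclidean space under the global form of the hypotheses of Hesse and Luke:
each set is subregular with constant $\eps$ with respect to the intersection,
and the collection is linearly regular with constant $1/\gamma$. We determine,
up to absolute factors, the largest ratio $\eps/\gamma$ that guarantees
convergence for all $\gamma$ and in all dimensions. It is of order $1$ for the
greedy order of projections, $m^{-1/2}$ for independent uniform sampling,
$m^{-3/4}$ for random reshuffling and $m^{-1}$ for the cyclic order. No order
at all improves on the first of these, no random order chosen without reference
to the sets and iterates improves on the second, and no deterministic order
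fixed in advance improves on the last. In particular, for large $m$ there are
problems on which independent sampling converges linearly from every point,
while random reshuffling diverges almost surely from points arbitrarily close
to the solution.
\end{abstract}

\section{Introduction}

For finitely many closed convex sets with a common point in a Euclidean space,
successive projections converge to a point of the intersection in any order
that keeps returning to every set \cite{BB}. The order influences only the
speed. For nonconvex sets the theory began with two sets, where there is no
order to choose. One line of work assumes conditions on the angle between
normal cones \cite{LLM,BLPW,DIL}. Another, due to Hesse and Luke \cite{HL},
balances two constants. The first is the constant $\eps$ of
\emph{subregularity}, which measures the nonconvexity of the sets as seen from
their intersection. The second is the constant $1/\gamma$ of \emph{linear
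regularity} of the collection. Alternating projections converge linearly when
$2\eps+2\eps^2<\gamma^2$ \cite[Section 3.2]{HL}.

Hesse and Luke suggested that their approach should extend to the general
schemes of \cite{BB}. Cyclic algorithms for $m$ nonconvex sets were later
treated by Luke, Thao and Tam \cite{LTT} and by Dao and Phan \cite{DP}, and a
random order was treated recently by Schliserman, Buzaglo, Evron and Soudry
\cite[Proposition 12]{SBES}. These works give sufficient conditions. For
example, \cite[Proposition 3.5 and Lemma 4.4]{DP} show that a cyclic sweep
multiplies the squared distance to the intersection by at most
$(1-\eps)^{-m}-\gamma^2/m$. This is less than $1$ only for $\eps$ of order at
most $\gamma^2/m^2$.

We ask how far such conditions can be weakened. The answer depends on the
order of the projections, which we call the \emph{control}. The
\emph{tolerance} of a control is the supremum of the ratios $\eps/\gamma$ for
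which the global hypotheses guarantee almost sure convergence, whatever the
dimension and the value of $\gamma$. For unrelaxed projections onto $m\geq3$
sets we obtain the following bounds, in which $C$ is an absolute constant.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|l}
control & tolerance at least & tolerance at most\\ \hline
greedy & $1/3$ & $C$, for every control\\
independent & $m^{-1/2}/3$ & $Cm^{-1/2}$, for every oblivious control\\
reshuffled & $m^{-3/4}/40$ & $Cm^{-3/4}$\\
cyclic & $1/m$ & $1/(m-1)$, and $12/m$ for every fixed control
\end{tabular}
\end{center}
Thus the natural condition is linear in $\gamma$. Moreover, among orders that
do not look at the sets or the iterates, the best dependence on $m$ can be
reached only by randomization, and it matters how one randomizes.

Related differences in \emph{speed} are known for convex problems. Sun and Ye
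\cite{SunYe} separated cyclic from randomized coordinate descent. A matrix
inequality proposed by Recht and R\'e \cite{RechtRe} in favor of sampling
without replacement was refuted by Lai and Lim \cite{LaiLim}, and De Sa
\cite{DeSa} gave problems on which reshuffling is the slower method. In our
setting the difference is between convergence and divergence. To our
knowledge the dependence on $m$ in the table, and in particular the exponent
$3/4$, is new.

The sufficient conditions are proved in Section \ref{s:conv}. Most of the work
lies in the examples. Section \ref{s:spirals} constructs three subregular sets
on which every step that moves the iterate carries it away from the solution.
It then shows how to couple these sets to an arbitrary family of finite sets.
Section \ref{s:fail} contains the examples for oblivious, reshuffled and fixed
controls. All of them are built from spirals, which Bauschke and Noll
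\cite{BN} used in a different way to obstruct the convergence of alternating
projections. In our examples $\gamma$ is small, depending on $m$. They have
dimension at most $7$, except the one for reshuffling, whose dimension grows
with $m$.

\subsection{Basics/Notation}

Throughout, $\E$ is a Euclidean space and $\set_1,\dots,\set_m\subset\E$ are
closed sets with $S:=\bigcap_i\set_i\neq\emptyset$. The sets need not be
distinct. We write $\dist x\set$ for the distance from $x$ to $\set$, and
$P_\set x$ for the set of nearest points. The proximal normal cone
$N^P_\set(x)$ consists of the nonnegative multiples of the vectors $z-x$ with
$x\in P_\set z$. We identify $\Cx$ with $\R^2$ and denote the imaginary unit by
$\ii$. The letter $C$ stands for an absolute constant that may change from
line to line.

\begin{mydef}[admissible collections]\label{d:adm}
Let $\eps\in[0,1)$ and $\gamma\in(0,1]$. The collection
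$\set_1,\dots,\set_m$ is \emph{$(\eps,\gamma)$-admissible} if
\begin{align}
\langle v,s-x\rangle&\leq\eps\norm v\norm{s-x}
&&\forall i,~\forall x\in\set_i,~\forall v\in N^P_{\set_i}(x),~\forall s\in S,
\label{e:sub}\\
\max_i\dist x{\set_i}&\geq\gamma\,\dist xS&&\forall x\in\E.\label{e:lin}
\end{align}
\end{mydef}
In the language of \cite{HL}, \eqref{e:sub} is $(\eps,\infty)$-subregularity
with respect to $S$, and \eqref{e:lin} is linear regularity with constant
$1/\gamma$. Convex sets satisfy \eqref{e:sub} with $\eps=0$. Local hypotheses
are discussed in Remark \ref{r:local}.

\begin{mydef}[controls]
A \emph{control} is a rule, possibly random, for choosing the indices
$i_k\in\{1,\dots,m\}$ in the iteration
\begin{equation}\label{e:alg}
x_k\in P_{\set_{i_k}}x_{k-1},\qquad k=1,2,\dots.
\end{equation}
It is \emph{oblivious} if the sequence $(i_k)$ is drawn in advance from a
probability distribution that depends only on $m$. It is \emph{fixed} if it is
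oblivious and deterministic. We single out four controls.
\begin{enumerate}[(i)]
\item \emph{Greedy:} $i_k$ maximizes $\dist{x_{k-1}}{\set_i}$.
\item \emph{Independent:} the $i_k$ are independent and uniformly distributed.
\item \emph{Reshuffled:} $(i_k)$ is a concatenation of independent uniformly
distributed permutations of $1,\dots,m$, called \emph{epochs}.
\item \emph{Cyclic:} $i_k\equiv k\pmod m$.
\end{enumerate}
\end{mydef}
When the control is random, the choice among several nearest points may be any
function of $i_1,\dots,i_k$, but may not depend on later indices. We say that
$(x_k)$ \emph{converges linearly} if there is a possibly random point
$x_\infty\in S$ such that $\Ex\norm{x_k-x_\infty}=O(\rho^k)$ for some $\rho<1$.
This implies almost sure convergence.

\begin{mydef}[tolerance]
The \emph{tolerance} of a control for $m$ sets is the supremum of all
$\theta\geq0$ with the following property: for every
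$(\eps,\gamma)$-admissible collection with $\eps\leq\theta\gamma$, in any
Euclidean space, every sequence \eqref{e:alg} converges almost surely to a
point of $S$. If there is no such $\theta$, the tolerance is $0$.
\end{mydef}

\begin{mythm}[main result]\label{t:main}
Let $m\geq3$.
\begin{enumerate}[(i)]
\item The greedy control has tolerance at least $1/3$. Every control has
tolerance at most $C$.
\item The independent control has tolerance at least $m^{-1/2}/3$. Every
oblivious control has tolerance at most $Cm^{-1/2}$.
\item The tolerance of the reshuffled control lies between $m^{-3/4}/40$ and
$Cm^{-3/4}$.
\item The tolerance of the cyclic control lies between $1/m$ and $1/(m-1)$.
Every fixed control has tolerance at most $12/m$.
\end{enumerate}
\end{mythm}
The guarantees are Theorems \ref{t:greedy}, \ref{t:RRconv} and \ref{t:cyc}.
The limitations are Proposition \ref{p:three}, Theorems \ref{t:obl},
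\ref{t:RRdiv} and \ref{t:fixed}, and Proposition \ref{p:cyc}.

\section{Linear Convergence under Subregularity}\label{s:conv}

In this section the collection is $(\eps,\gamma)$-admissible and $m\geq2$.

\subsection{A Single Projection}
Our starting point is an inequality from the proof of
\cite[Theorem 2.14]{HL}. There the error term is bounded by a multiple of
$\eps\,\dist xS^2$. We keep its dependence on the length of the step.

\begin{mylemma}[one step]\label{l:step}
Let $d:=\dist xS>0$, $s\in P_Sx$, $x_+\in P_{\set_i}x$ and
$\tau:=\norm{x-x_+}/d$. Then $\tau\leq1$ and
\begin{equation}\label{e:step}
\dist{x_+}S\leq\norm{x_+-s}\leq
d\,\min\left\{1+\eps\tau-\frac{1-\eps^2}2\tau^2,~\frac1{\sqrt{1-\eps^2}}\right\}.
\end{equation}
In particular, if $\eps\leq1/3$, then
\begin{equation}\label{e:step2}
\dist{x_+}S\leq d\left(1+\eps\tau-\tfrac49\tau^2\right)
\leq d\exp\left(3\eps^2-\tfrac13\tau^2\right).
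\end{equation}
\end{mylemma}
\begin{proof}
Since $S\subset\set_i$ we have $\tau\leq1$. Put $r:=\norm{x_+-s}/d$. Expand
$\norm{x-s}^2$ and apply \eqref{e:sub} to the normal $x-x_+$ at $x_+$. This
gives
\[
1\geq r^2+\tau^2-2\eps\tau r=(r-\eps\tau)^2+(1-\eps^2)\tau^2
=(1-\eps^2)r^2+(\tau-\eps r)^2.
\]
Together with $\sqrt{1-a}\leq1-a/2$, this proves \eqref{e:step}. For
\eqref{e:step2} use $\eps\tau\leq\frac94\eps^2+\frac19\tau^2$.
\end{proof}

Write $d_k:=\dist{x_k}S$ and $\ell_k:=\norm{x_k-x_{k-1}}$. We always have
$\ell_k\leq d_{k-1}$, and hence $d_k\leq2d_{k-1}$. Suppose that consecutive
blocks of a fixed number of steps each reduce $\Ex d_k$ by a fixed factor less
than $1$. Then $\Ex d_k$ and $\Ex\ell_k$ decay geometrically, and $(x_k)$
converges linearly. It therefore suffices to estimate one block. Since points
of $S$ are not moved, we may assume that the block starts outside $S$.

\subsection{The Four Controls}
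The argument for independent indices follows the pattern familiar from
randomized methods for linear constraints \cite{SV,LL}.

\begin{mythm}[greedy and independent projections]\label{t:greedy}
~
\begin{enumerate}[(a)]
\item If $\eps\leq\gamma/3$, the greedy control satisfies
$d_k\leq(1-\gamma^2/9)\,d_{k-1}$.
\item If $\eps\leq\gamma/(3\sqrt m)$, the independent control satisfies
$\Ex d_k\leq(1-\gamma^2/(9m))\,\Ex d_{k-1}$.
\end{enumerate}
In both cases the iterates converge linearly.
\end{mythm}
\begin{proof}
(a) By \eqref{e:lin} we have $\tau\geq\gamma\geq3\eps$, so the first factor in
\eqref{e:step2} is at most $1-\tau^2/9$.

(b) Condition on $i_1,\dots,i_{k-1}$ and put $\sigma:=(\Ex\tau^2)^{1/2}$. By
\eqref{e:lin} we have $\sigma\geq\gamma/\sqrt m\geq3\eps$. The expectation of
the same factor is at most $1+\eps\sigma-\frac49\sigma^2\leq1-\sigma^2/9$.
\end{proof}

\begin{mythm}[reshuffled projections]\label{t:RRconv}
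If $\eps\leq\gamma/(40m^{3/4})$, the reshuffled control satisfies
\[
\Ex d_{(n+1)m}\leq\exp\left(-\frac{\gamma^2}{512\sqrt m}\right)\Ex d_{nm},
\qquad n=0,1,2,\dots,
\]
and the iterates converge linearly.
\end{mythm}
\begin{proof}
By conditioning on the earlier epochs we may take $n=0$. Let
$\tau_k:=\ell_k/d_{k-1}$, with $0/0:=0$, and put $Q:=\sum_{k=1}^m\tau_k^2$. By
\eqref{e:step2},
\begin{equation}\label{e:epoch}
d_m\leq d_0\exp(3m\eps^2-Q/3),\qquad
d_k\leq d_0\exp(3m\eps^2)\leq2d_0\quad(k\leq m).
\end{equation}
Choose $j$ with $\dist{x_0}{\set_j}\geq\gamma d_0$. Let $\nu$ be the first $k$
for which $\ell_1+\dots+\ell_k>\gamma d_0/2$, with $\nu=\infty$ if there is
none. Put $K:=\lceil\sqrt m\rceil$ and $p:=\Prob(\nu\leq K)$.

If $\nu\leq K$, then $\tau_1+\dots+\tau_K\geq\gamma/4$, and so
$Q\geq\gamma^2/(16K)$.

Now let $k\leq K$. The event $\{\nu\geq k\}$ is determined by
$i_1,\dots,i_{k-1}$ and has probability at least $1-p$. On this event
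$x_0,\dots,x_{k-1}$ all have distance at least $\gamma d_0/2$ from $\set_j$.
Hence $j$ has not been used yet, and $i_k=j$ with conditional probability at
least $1/m$. If this happens, then $\tau_k\geq\gamma/4$. The events
$\{\nu\geq k,\ i_k=j\}$ are disjoint, so $Q\geq\gamma^2/16$ with probability at
least $(1-p)K/m\geq(1-p)/K$.

The two cases together give
\[
\Ex\min\{Q,1\}\geq\frac{\gamma^2}{16K}\max\{p,1-p\}
\geq\frac{\gamma^2}{64\sqrt m}.
\]
Since $e^{-Q/3}\leq1-\min\{Q,1\}/4$, it follows from \eqref{e:epoch} that
\[
\Ex d_m\leq d_0\exp\left(3m\eps^2-\frac{\gamma^2}{256\sqrt m}\right).
\]
By hypothesis $3m\eps^2\leq\gamma^2/(512\sqrt m)$, which completes the proof.
\end{proof}

\begin{mythm}[cyclic projections]\label{t:cyc}
If $(m-1)\eps<(1-\eps^2)^m\gamma$, then the iterates of the cyclic control
converge linearly. This holds in particular if $\eps\leq\gamma/m$.
\end{mythm}
\begin{proof}
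Put
\[
n:=m-1,\quad M:=(1-\eps^2)^{-n/2},\quad
\theta:=\frac{n\eps}{(1-\eps^2)^m\gamma}<1,\quad
b:=\frac{2\gamma^2(1-\eps^2)^m}{nM}.
\]
After the first step, any $m$ consecutive iterates include a point of each set.
Rename such iterates $x_0,\dots,x_n$, assume $d_n>0$, and let
$L:=\ell_1+\dots+\ell_n$. The second bound in \eqref{e:step} gives
$d_k\leq Md_0$. Summing the first bound and using the Cauchy--Schwarz
inequality, we obtain
\[
d_n\leq d_0+\eps L-\frac{(1-\eps^2)L^2}{2nMd_0}.
\]
Let $z$ be the midpoint, by arc length, of the polygonal path
$x_0,\dots,x_n$. Every set has a point within $L/2$ of $z$, so
$\dist zS\leq L/(2\gamma)$. If $z$ lies on the segment $[x_{k-1},x_k]$, then
$x_k$ is also a projection of $z$ onto $\set_{i_k}$. Thus $x_n$ is reached from
$z$ by at most $n$ projections, and $d_n\leq ML/(2\gamma)$.

With $u:=ML/(2\gamma d_0)$ the two estimates become
\[
\frac{d_n}{d_0}\leq\min\{u,~1-bu(u-\theta)\}
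\leq\max\left\{\frac{1+\theta}2,~1-\frac{b(1-\theta^2)}4\right\}<1,
\]
where we have distinguished the cases $u\leq(1+\theta)/2$ and
$u>(1+\theta)/2$. Finally, if $0<\eps\leq\gamma/m$, then
$(1-\eps^2)^m>1-m\eps^2\geq(m-1)/m$, and the hypothesis holds.
\end{proof}

\begin{myremark}[local hypotheses]\label{r:local}
Suppose that, as in \cite{HL}, conditions \eqref{e:sub} and \eqref{e:lin} hold
only for $x$ and $s$ in a ball $\Ball_\delta(\hat x)$ with $\hat x\in S$. The
projections of a point of $\Ball_{\delta/2}(\hat x)$ onto $S$ and onto each
$\set_i$ lie in $\Ball_\delta(\hat x)$. A block of at most $m$ steps from $x$
has length at most $2^m\dist xS$. Hence the estimates above hold for blocks
that start in a suitable smaller ball about $\hat x$. Stop the iteration when a
block first starts outside that ball. The stopped path has expected length
$O(\dist{x_0}S)$. So the greedy and cyclic controls converge from all $x_0$
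near $\hat x$. By Markov's inequality, the two random controls converge to a
point of $S$ with probability $1-O(\norm{x_0-\hat x})$.
\end{myremark}

\section{Subregular Unions of Spirals}\label{s:spirals}

In all our examples $S=\{0\}$, and subregularity is checked as follows.

\begin{mylemma}[nearly radial curves]\label{l:curve}
Let $\set$ be closed with $0\in\set$. Suppose that from each nonzero
$x\in\set$ there starts a curve in $\set$ with initial velocity $-x+w$, where
$\norm w\leq\eps\norm x$. Then $\set$ satisfies \eqref{e:sub} with $S=\{0\}$.
\end{mylemma}
\begin{proof}
A proximal normal $v$ at $x$ satisfies $\langle v,-x+w\rangle\leq0$. Hence
$\langle v,-x\rangle\leq\eps\norm v\norm x$.
\end{proof}
We shall also use the following identity for unit vectors $p$ and $q$:
\begin{equation}\label{e:polar}
\norm{e^tp-e^{t'}q}^2=(e^t-e^{t'})^2+e^{t+t'}\norm{p-q}^2.
\end{equation}

\subsection{A Ratchet}
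We call a projection that changes the point a \emph{move}. We first find three
finite sets on which all moves turn in the same direction about the origin.

\begin{mylemma}[ratchet]\label{l:ratchet}
There are nonempty finite sets $V_1,V_2,V_3\subset\{v\in\Cx\mid|v|\leq2\}$,
with union $V$, that have the following properties.
\begin{enumerate}[(i)]
\item $V_1\cap V_2\cap V_3=\emptyset$.
\item Each $v\in V\setminus V_a$ has a unique nearest point $v'$ in $V_a$, and
$\operatorname{Im}(\overline vv')>0$.
\item A sequence of projections that starts in $V$ and uses only two of the
three sets makes at most three moves.
\end{enumerate}
\end{mylemma}
\begin{proof}
Let $p:=0$, $q:=10$, $r:=12+9\ii$ and
\[
U_1:=\{p,r\}+21\Z,\qquad U_2:=\{p,\overline r\}+21\Z,\qquad
U_3:=\{q,r,\overline r\}+21\Z.
\]
These sets have no common point. Up to translation by $21\Z$, the moves are the
following.
\begin{center}
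\begin{tabular}{c|c|c|c}
move & onto & squared length & next smallest squared distance\\ \hline
$p\to q$ & $U_3$ & $100$ & $121$\\
$q\to r$ & $U_1$ & $85$ & $100$\\
$q\to\overline r$ & $U_2$ & $85$ & $100$\\
$r\to p+21$ & $U_2$ & $162$ & $225$\\
$\overline r\to p+21$ & $U_1$ & $162$ & $225$
\end{tabular}
\end{center}
Each move increases the real part. A move onto $U_3$ is followed by moves onto
$U_1$ and $U_2$ in some order, and then by another move onto $U_3$. So any four
consecutive moves involve all three sets.

We now bend this picture into a ring. Let $2\pi R$ be a large multiple of $21$,
and put $\Phi(z):=\exp(\ii z/R)$ and $V_a:=\Phi(U_a)$. For $z,z'\in\bigcup_aU_a$
with $|\operatorname{Re}(z-z')|\leq42$, the number $R|\Phi(z)-\Phi(z')|$ tends
uniformly to $|z-z'|$ as $R\to\infty$. For
$42\leq|\operatorname{Re}(z-z')|\leq\pi R$ it exceeds $20$ when $R$ is large.
Hence, for large $R$, the moves in $V$ are exactly the images of those in the
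table. Each of them increases the argument by an angle in $(0,\pi)$.
\end{proof}

We fix these sets, and let $\Delta_0$ be the least distance between two
distinct points of $V$. For a move $v\to v'$ we have
$\langle v-v',-\ii v'\rangle=\operatorname{Im}(\overline vv')>0$. We can
therefore fix $\omega>0$ so large that $\mu:=1-\ii\omega$ satisfies
\begin{equation}\label{e:mu}
\langle v-v',\mu v'\rangle\geq2\qquad\text{for every move }v\to v'.
\end{equation}
The numbers $\Delta_0$ and $\omega$ are absolute constants.

\subsection{Lifting Finite Sets}
Let $(W_j)$ be a finite family of nonempty finite subsets of $\R^n$, with union
$W$. Given $h,H>0$, put $\hat w:=(1,Hw)/\norm{(1,Hw)}$ and define spirals in
$\R^{1+n}\times\Cx$ by
\[
\Gamma_{w,v}(t):=\left(e^t\hat w,~he^{\mu t}v\right),
\qquad w\in W,~v\in V,~t\in\R.
\]
We call $w$ the \emph{site} and $t$ the \emph{level} of this point. Its norm is
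at least $e^t$. Define the closed sets
\begin{align*}
A_a&:=\{0\}\cup\{\Gamma_{w,v}(t)\mid w\in W,~v\in V_a,~t\in\R\},
\qquad a=1,2,3,\\
B_j&:=\{0\}\cup\{\Gamma_{w,v}(t)\mid w\in W_j,~v\in V,~t\in\R\}.
\end{align*}

\begin{mylemma}[lifting]\label{l:lift}
For all sufficiently small $h$ and $H$, whatever their ratio, the following
hold. In (ii) and (iii), $x=\Gamma_{w,v}(t)$.
\begin{enumerate}[(i)]
\item All the sets $A_a$ and $B_j$ satisfy \eqref{e:sub} with $S=\{0\}$ and
$\eps=2\omega h$.
\item If $v\notin V_a$, then every point of $P_{A_a}x$ has site $w$ and level
at least $t+h^2$.
\item Every point of $P_{B_j}x$ has a site $w'\in P_{W_j}w$ and level at least
$t-2H^2\norm{w-w'}^2$.
\item Suppose that every set meeting all the $W_j$ has diameter at least
$\Delta>0$. Then $\max_j\dist z{B_j}\geq\frac18H\Delta\norm z$ for all $z$.
\end{enumerate}
\end{mylemma}
\begin{proof}
(i) We have $\Gamma_{w,v}'(t)-\Gamma_{w,v}(t)=(0,-\ii\omega he^{\mu t}v)$, a
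vector of norm at most $2\omega he^t$. Apply Lemma \ref{l:curve} to the spirals
traversed inwards.

The similarities $(y,\zeta)\mapsto(e^sy,e^{\mu s}\zeta)$ preserve every spiral
and add $s$ to the level. So we may assume $t=0$ in (ii) and (iii), and
$\norm z=1$ in (iv). For small $h$ and $H$ the origin is not a nearest point to
$x$ in any of the sets, and
\begin{equation}\label{e:split}
\norm{x-\Gamma_{w',v'}(s)}^2
=\norm{\hat w-e^s\hat w'}^2+h^2|v-e^{\mu s}v'|^2.
\end{equation}
By \eqref{e:polar}, a minimizer of \eqref{e:split} minimizes
$\norm{\hat w-\hat w'}$ over the available sites $w'$. Note also that
$\norm{\hat w-\hat w'}/H\to\norm{w-w'}$ as $H\to0$.

(ii) A minimizer has $w'=w$. Comparison with the best point of level $0$ gives
$|e^s-1|\leq4h$ and $|v-e^{\mu s}v'|\leq\dist v{V_a}$. Thus $s=O(h)$, and for
small $h$ the point $v'$ is the nearest point to $v$ in $V_a$. Setting the
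derivative of \eqref{e:split} in $s$ equal to zero, we find
\[
e^s(e^s-1)=h^2\langle v-e^{\mu s}v',\mu e^{\mu s}v'\rangle
=h^2\big(\langle v-v',\mu v'\rangle+O(h)\big).
\]
By \eqref{e:mu} it follows that $s\geq h^2$ for small $h$.

(iii) Since $W$ is finite, a minimizer has $w'\in P_{W_j}w$ when $H$ is small.
With $c:=\langle\hat w,\hat w'\rangle$, the first term on the right of
\eqref{e:split} equals $(e^s-c)^2+1-c^2$. Comparison with $\Gamma_{w',v}(0)$
gives $(e^s-c)^2\leq(1-c)^2$. Hence
$e^s\geq2c-1=1-\norm{\hat w-\hat w'}^2$, which implies the claim for small $H$.

(iv) Suppose that every $B_j$ has a point within $H\Delta/8$ of $z$. These
points have sites $w_j\in W_j$ and levels $t_j$ with $e^{t_j}\geq1/2$. Two of
the sites satisfy $\norm{\hat w_j-\hat w_{j'}}>H\Delta/2$. By \eqref{e:polar}
the corresponding points are more than $H\Delta/4$ apart, a contradiction.
\end{proof}

The sets $A_a$ alone already defeat every control.

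\begin{myprop}[arbitrary controls]\label{p:three}
For every $m\geq3$ there is an $(\eps,\gamma)$-admissible collection in $\R^3$,
with $S=\{0\}$ and $\eps\leq C\gamma$, such that no sequence \eqref{e:alg}
starting at a nonzero point of $\bigcup_i\set_i$ converges to $0$. If every
index is used infinitely often, then $\norm{x_k}\to\infty$.
\end{myprop}
\begin{proof}
Take $n=0$, so that there is a single site, and use $A_1,A_2,A_3$, with
repetitions if $m>3$. Let $\gamma:=\Delta_0h/3$. Suppose that points
$(e^{t_a},he^{\mu t_a}v_a)\in A_a$, $a=1,2,3$, lie within $\gamma$ of one unit
vector. Then $t_a=O(h)$, and the last coordinates give
$|v_a-v_b|\leq2\Delta_0/3+O(h)$. For small $h$ this forces $v_1=v_2=v_3$,
contrary to Lemma \ref{l:ratchet}(i). By similarity, $S=\{0\}$ and
\eqref{e:lin} holds. The rest follows from Lemma \ref{l:lift}(i) and (ii).
\end{proof}

\section{Failure of Convergence}\label{s:fail}

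In Lemma \ref{l:lift} the ratio $\eps/\gamma$ is of order $h/(H\Delta)$. A move
onto a set $A_a$ gains at least $h^2$ in level, and a move onto a set $B_j$
loses at most a multiple of $H^2$. To allow $h\ll H$, we give many indices to
the $A_a$ and arrange that long moves of the site are rare.

\subsection{Oblivious Controls}

\begin{mythm}[oblivious controls]\label{t:obl}
For every $m\geq3$ and every oblivious control there is an
$(\eps,\gamma)$-admissible collection in dimension at most $5$, with $S=\{0\}$
and $\eps\leq Cm^{-1/2}\gamma$, that has the following property. With
probability at least $1/200$, no sequence \eqref{e:alg} starting at a nonzero
point of $\bigcup_i\set_i$ converges to $0$.
\end{mythm}
\begin{proof}
By Proposition \ref{p:three} we may assume $m\geq8$. Apply Lemma \ref{l:lift}
with $W_j:=V_j$ for $j=1,2,3$, with $\Delta=\Delta_0$, and with
$h:=480H/\sqrt m$. Form a list of $m$ sets that contains each of
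$B_1,B_2,B_3$ once and otherwise consists of copies of $A_1,A_2,A_3$, at least
$m/8$ of each. This collection is admissible with $\eps=2\omega h$ and
$\gamma=H\Delta_0/8$. Assign the indices $1,\dots,m$ to the list by a uniformly
random bijection.

Fix a sequence $(i_k)$. Cut it into consecutive \emph{segments}, each of which
ends as soon as it contains three distinct indices. Projections onto the $A_a$
do not change the site. By Lemma \ref{l:ratchet}(iii), the site therefore moves
at most four times in a segment, and the level drops by at most
$4\cdot2H^2\cdot4^2=mh^2/1800$. If there are only finitely many segments, the
site moves only finitely often and the level is bounded below. So assume that
there are infinitely many.

Define $X_l$ as follows. It is $1$ if the three indices of segment $l$ belong
to $A_1$, $A_2$ and $A_3$, one to each. It is $-m/1800$ if one of them belongs
to some $B_j$. Otherwise it is $0$. In the first case the segment contains a
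move, by Lemma \ref{l:ratchet}(i). Hence in all cases the level changes by at
least $h^2X_l$ over the segment. Averaging over the bijection gives
\[
\Ex X_l\geq\frac6{8^3}-\frac9m\cdot\frac m{1800}\geq\frac1{200}.
\]
Let $Y:=\limsup_{L\to\infty}(X_1+\dots+X_L)/L$. The $X_l$ are bounded, so
Fatou's lemma gives $\Ex Y\geq1/200$. Since $Y\leq1$, we have
$\Prob(Y>0)\geq1/200$. If $Y>0$, the level is unbounded above.

Thus every sequence $(i_k)$ fails for at least a fraction $1/200$ of the
bijections. By Fubini's theorem, some bijection fails with probability at least
$1/200$ under the law of the control.
\end{proof}

\subsection{Random Reshuffling}\label{s:RR}

The proof of Theorem \ref{t:RRconv} suggests how an example must behave. An
index that has been used cannot recur in the same epoch. The iterate should
therefore wait at a place that is far only from a set already used. When a new
epoch begins, it should travel in about $\sqrt m$ steps to another such place.
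Both the cost of this journey and the risk of interruption are then of order
$m^{-1/2}$. The iterate has no clock, but it can recognize a new epoch by the
repetition of an index. We encode the memory needed for this in the sites.

Let $m$ be large, $K:=\lfloor\sqrt m\rfloor$ and $N:=4K$. We use the
\emph{colors} $0$, $\mathsf{even}$, $\mathsf{odd}$ and $1,\dots,K$. The last
$K$ of these are called \emph{marks}. Each site has some colors and a
\emph{label} $y\in\R^K$. Let $\bas_1,\dots,\bas_K$ be the standard basis of
$\R^K$. There are two kinds of sites.
\begin{itemize}
\item A \emph{waiting site} $[j;u]$ is given by a mark $j$ and a possibly empty
list $u$ of distinct marks other than $j$. Its label is $\bas_j$. Its colors
are $0$, $\mathsf{even}$, $\mathsf{odd}$, and the last entry of $u$ if there is
one.
\item A \emph{track site} $(j,k,n)$ is given by marks $j\neq k$ and an integer
$0\leq n\leq2N$. Its label is $y=(1-n/N)\bas_j$ for $n\leq N$ and
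$y=(n/N-1)\bas_k$ for $n\geq N$. It has the color given by the parity of $n$,
and it has color $0$ exactly when $\norm y\geq3/4$. If $n=0$, its only mark is
$k$. If $n\geq1$, it has all marks, except that it lacks $j$ when $n<N$ and
lacks $k$ when $n>3N/2$.
\end{itemize}
We join the sites by the following weighted edges. Here $uk$ is the list $u$
with $k$ appended.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c}
endpoints & weight\\ \hline
$[j;u]$ and $[j;uk]$, for $u\neq\emptyset$ & $1$\\
$[j;u]$ and $(j,k,0)$, for $k$ an entry of $u$ other than the last & $2$\\
$(j,k,n)$ and $(j,k,n+1)$, for $0\leq n<2N$ & $n+3$\\
$(j,k,2N)$ and $[k;\emptyset]$ & $2N+3$\\
$[j;\emptyset]$ and $[j;k]$ & $2N+4$
\end{tabular}
\end{center}

\begin{mylemma}[Euclidean realization]\label{l:embed}
The sites can be realized as distinct points of a Euclidean space so that the
following hold, where $W_c$ is the set of sites of color $c$.
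\begin{enumerate}[(i)]
\item Let $w\notin W_c$ be a site. If $w$ has a neighbor of color $c$, then
$P_{W_c}w$ consists of the neighbors of color $c$ whose edge to $w$ is
heaviest. Otherwise it consists of the sites of color $c$ whose labels are
nearest to that of $w$.
\item The squared distance is at most $8/N^2$ between neighbors, and at most
$3$ between any two sites.
\item Every set meeting all the $W_c$ has diameter at least $1/4$.
\end{enumerate}
\end{mylemma}
\begin{proof}
We use the standard device of perturbing a Gram matrix. Let $\lambda:=2/N$.
Define a symmetric matrix $G$ with unit diagonal by
\[
G_{ww'}:=\frac{\norm{y_w-y_{w'}}^2}{2\lambda^2}+\eta\cdot\text{weight}(w,w')
\]
for neighbors $w,w'$, and by $G_{ww'}:=0$ for all other pairs of distinct
sites. In each row at most two neighbors have a nonzero first term, and that
term equals $1/8$. For small $\eta>0$ the matrix is strictly diagonally
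dominant, so it is the Gram matrix of linearly independent unit vectors $f_w$.
Realize $w$ as $(y_w,\lambda f_w)$. The squared distance between distinct sites
is then $2\lambda^2(1-\eta\cdot\text{weight}(w,w'))$ for neighbors, and
$2\lambda^2+\norm{y_w-y_{w'}}^2$ otherwise. This proves (i) and (ii).

A site of color $0$ has label $\alpha\bas_k$ for some $k$ and some
$\alpha\geq3/4$. The label of a site of color $k$ has $k$th coordinate at most
$1/2$. This proves (iii).
\end{proof}

To \emph{call} a color $c$ is to project the current site onto $W_c$. The
\emph{exposed} marks of a site are $j$ for $[j;u]$, both $j$ and $k$ for
$(j,k,n)$ with $n<N$, and $k$ for $(j,k,n)$ with $n\geq N$. A move caused by
calling $0$ or an exposed mark is a \emph{setback}.

\begin{mylemma}[the moves]\label{l:moves}
A move that is not a setback is of one of the following kinds.
\begin{enumerate}[(i)]
\item At $[j;u]$, a mark $k\neq j$ that is not in $u$ leads to $[j;uk]$.
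\item At $[j;u]$, an entry $k$ of $u$ other than the last leads to $(j,k,0)$.
We call this a \emph{departure}.
\item At $(j,k,n)$, the move leads to $(j,k,n+1)$ if $n<2N$, and to
$[k;\emptyset]$ if $n=2N$.
\end{enumerate}
Every setback ends at a track site. Only a departure or a call of $0$ can
expose a mark that was not exposed just before.
\end{mylemma}
\begin{proof}
We apply Lemma \ref{l:embed}(i). In (i) with $u\neq\emptyset$, the only
neighbor of color $k$ is $[j;uk]$. For $u=\emptyset$ the other neighbors of
color $k$ are track sites, and their edges are lighter. In (ii) the only
possible competitor is obtained by deleting the last entry of $u$, and its edge
has weight $1$. At a track site, a missing color other than $0$ and the exposed
marks is either the opposite parity or, when $n=0$, a mark other than $j$ and
$k$. In both cases the next site has this color, and its edge is the heaviest.
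This proves (iii).

Consider a setback caused by $0$. It starts at a label of norm less than $3/4$.
It ends at a neighbor or at a label of norm $3/4$, and hence at a track site.

Consider a setback caused by a mark $k$. It starts at a label $\alpha\bas_k$
with $\alpha>0$. The sites of color $k$ whose labels are not orthogonal to
$\bas_k$ are precisely the sites $(j,k,n)$ with $N<n\leq3N/2$. Their only
exposed mark is $k$. If no neighbor has color $k$, the setback ends at one of
these, because the nearest label is $\min\{\alpha,1/2\}\bas_k$. If it ends at a
neighbor, then either this neighbor is one of these sites, or the move goes
from $(k,k',N-1)$ to $(k,k',N)$. In no case is a new mark exposed. Moves of
kinds (i) and (iii) expose no new mark either.
\end{proof}

We now assign the $m$ indices. Each of the colors $0,1,\dots,K$ receives exactly
one. The others are divided among the colors $\mathsf{even}$ and $\mathsf{odd}$
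and the sets $A_1,A_2,A_3$, with at least $m/6$ for each of these five. The
indices of the $A_a$ leave the site unchanged. The \emph{cost} of an epoch is
the sum of $\norm{w-w'}^2$ over the moves $w\to w'$ of the site in that epoch.

\begin{mylemma}[cost of an epoch]\label{l:cost}
Let $m$ be sufficiently large. Under the reshuffled control, from any starting
site, the upper limit as $L\to\infty$ of the average cost of the first $L$
epochs is almost surely at most $C/K$.
\end{mylemma}
\begin{proof}
\emph{Step 1: a deterministic bound.} By Lemma \ref{l:moves}, the waiting sites
can be entered from a track only with an empty list. A subsequent departure
requires some mark to be called twice. Hence an epoch contains at most one
departure. At most five marks are exposed during the epoch: two at its start,
one by the departure, and two by the call of $0$. So there are at most six
setbacks. There are at most $K$ moves of kinds (i) and (ii). The setbacks and
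the departure cut the epoch into at most eight parts, each with at most $2N+1$
moves of kind (iii). By Lemma \ref{l:embed}(ii),
\begin{equation}\label{e:cost}
\text{cost}\leq C/K+18\cdot\mathbf 1\{\text{the epoch contains a setback}\}.
\end{equation}

\emph{Step 2: typical epochs.} Number the positions in the epoch by
$1,\dots,m$. Put $D:=2000K$, and assume that $D\leq m/42$. Call the epoch
\emph{typical} if
\begin{itemize}
\item every $D$ consecutive positions contain $2N+1$ disjoint pairs of adjacent
positions that call $\mathsf{even}$ and then $\mathsf{odd}$, and
\item at least $K/2+1$ marks are called after position $m/3$.
\end{itemize}
Split $D$ given consecutive positions into $1000K$ pairs and reveal them in
turn. Each pair has the required form with conditional probability at least
$(1/6-1/42)^2=1/49$. Since $2N+1\leq9K$, Hoeffding's inequality and a union
bound show that the first condition fails with probability at most
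$me^{-K/5}$. The count in the second condition is hypergeometric, with mean at
least $2K/3$ and variance at most $K$. By Chebyshev's inequality, an epoch is
typical with probability at least $1-C/K$.

Call a site \emph{ready} if it is a waiting site whose list has at least
$K/2+1$ entries. We shall use the following observation twice.
\begin{quote}
$(*)$ Suppose that, after some position $T\leq m/4$ of a typical epoch, the
site is a track site, or a waiting site whose list contains only marks called
in this epoch. If no setback occurs in the rest of the epoch, then the epoch
ends at a ready site.
\end{quote}
Indeed, each pair $\mathsf{even},\mathsf{odd}$ advances a track site, so a
waiting site is reached by position $T+D\leq m/3$. No entry of its list is
called again, so there is no departure. Each mark called later is appended to
the list.

\emph{Step 3: from a ready site, with probability at least $1-C/K$, the epoch
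has no setback and ends at a ready site.} Let the site be $[j;u]$. Let $U$
consist of the entries of $u$ other than the last, and let $T$ be the first
position at which a mark in $U$ is called. Then
$\Ex T=(m+1)/(|U|+1)\leq2m/K$. Given the positions of the marks in $U$, each of
the colors $j$ and $0$ is called by position $T+D$ with probability at most
$2(T+D)/m$. Recall that $K^2\leq m$. It follows that, with probability at least
$1-C/K$, the epoch is typical, $T\leq m/4$, and neither $j$ nor $0$ is called
by position $T+D$.

On this event there is a departure to some $(j,k,0)$ at or before position $T$,
and $k$ is not called again. The site reaches $[k;\emptyset]$ without a setback
by position $T+D$. From then on it is a waiting site with exposed mark $k$, and
a call of $0$ does not move it. So there is no setback, and $(*)$ applies.

\emph{Step 4: from any site, with probability at least $1/1000$, the epoch ends
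at a ready site.} With probability at least $1/9$, the color $0$ is called by
position $m/8$. Condition on the epoch up to that call. At most two marks are
exposed just after it. With probability at least $1/100$, those of them that
have not yet been called are called by position $T:=\lfloor m/4\rfloor$. Hence,
with probability at least $1/900-C/K\geq1/1000$, all this happens and the epoch
is typical.

After the call of $0$, only a departure can expose a new mark, and that mark
has just been called. So from position $T$ on, every exposed mark has already
been called, and there are no more setbacks. If the site after position $T$ is
$[j;u]$, then $j$ was called earlier in the epoch, and just after that call the
site had color $j$. It has therefore passed through $[j;\emptyset]$ since then,
and all entries of $u$ were called in this epoch. Again $(*)$ applies.

\emph{Step 5: averaging.} Let $a_l$ be the indicator that epoch $l$ starts at a
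site that is not ready. Let $b_l$ be the indicator that it contains a setback.
Let $\mathcal F_l$ be generated by the first $l-1$ epochs. Steps 3 and 4 give
\[
\Ex[a_{l+1}\mid\mathcal F_l]\leq\tfrac{999}{1000}a_l+C/K,\qquad
\Ex[b_l\mid\mathcal F_l]\leq a_l+C/K.
\]
Apply the strong law for bounded martingale differences. The first inequality
shows that the averages of the $a_l$ almost surely have upper limit $O(1/K)$.
The second then shows the same for the $b_l$. Now use \eqref{e:cost}.
\end{proof}

\begin{mythm}[divergence of reshuffled projections]\label{t:RRdiv}
For every $m\geq3$ there is an $(\eps,\gamma)$-admissible collection, in a
dimension depending on $m$, with $S=\{0\}$ and $\eps\leq Cm^{-3/4}\gamma$, that
has the following property. Under the reshuffled control, every sequence
\eqref{e:alg} starting at a nonzero point of $\bigcup_i\set_i$ satisfies
$\norm{x_k}\to\infty$ almost surely.
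\end{mythm}
\begin{proof}
By Proposition \ref{p:three} we may assume that $m$ is large. Apply Lemma
\ref{l:lift} to the sets $W_c$, and give the indices of color $c$ to $B_c$. The
collection is admissible with $\eps=2\omega h$ and $\gamma=H/32$. By Lemmas
\ref{l:lift}(iii) and \ref{l:cost}, the long-run average loss of level per
epoch from projections onto the $B_c$ is almost surely at most $C_1H^2/K$,
where $C_1$ is an absolute constant.

Each epoch contains $\lfloor m/3\rfloor$ disjoint triples of consecutive
positions. Such a triple uses $A_1,A_2,A_3$ with probability at least $6^{-3}$,
and in that case it raises the level by at least $h^2$. By the strong law, the
long-run average gain per epoch from projections onto the $A_a$ is almost
surely at least $mh^2/700$. Choose
\[
h^2:=\frac{1400\,C_1H^2}{mK}
\]
with $H$ small. Then the levels at the ends of the epochs tend to $+\infty$,
and by \eqref{e:cost} the loss within an epoch is bounded. Finally,
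$\eps/\gamma=64\omega h/H\leq Cm^{-3/4}$.
\end{proof}

Together with Theorem \ref{t:greedy}(b), this gives the following separation.

\begin{mycor}[sampling with and without replacement]
For every sufficiently large $m$ there are $m$ closed sets in a Euclidean
space, with intersection $\{0\}$, such that independent projections converge
linearly from every starting point, while reshuffled projections tend to
infinity almost surely from some starting points arbitrarily close to $0$.
\end{mycor}

\subsection{Fixed Controls}

If the order is known in advance, the sets can be placed along the path of the
iterate, so that each is nearby when its turn comes. The next lemma computes
one step along such a path.

\begin{mylemma}[neighboring spirals]\label{l:spiral}
Let $c(\sigma)=e^{\sigma J}c(0)$, where $J$ is skew-symmetric, $\norm J\leq2$
and $\norm{c(0)}=\norm{c'(0)}=1$. For $\eta>0$ put
\[
\Sigma_\sigma:=\{0\}\cup\{e^tc(\sigma-\eta t)\mid t\in\R\}.
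\]
Let $\ell>0$ and $\eta$ be $O(h)$ as $h\to0$. For small $h$, the point
$e^tc(\sigma-\eta t)$ has a unique projection onto $\Sigma_{\sigma+\ell}$. This
projection is at distance at most $\ell e^t$ and has parameter
\[
t+\eta\ell-\ell^2/2+O(h^3),
\]
uniformly in $\sigma$ and $t$.
\end{mylemma}
\begin{proof}
By a rotation and a dilation we may assume $\sigma=t=0$. The function
$\psi(\xi):=\langle c(0),c(\xi)\rangle$ satisfies
$\psi(\xi)=1-\xi^2/2+O(\xi^4)$ and $\psi'(\xi)=-\xi+O(\xi^3)$. We must minimize
$F(s):=e^{2s}-2e^s\psi(\ell-\eta s)+1$. Since $F(0)\leq\ell^2$, a minimizer has
$|e^s-1|\leq\ell$. On this interval $F''=2+O(h)$, so the minimizer is unique.
The equation $F'(s)=0$ reads
\[
e^s=\psi(\ell-\eta s)-\eta\psi'(\ell-\eta s)=1-\ell^2/2+\eta\ell+O(h^3).
\qedhere
\]
\end{proof}

\begin{mythm}[fixed controls]\label{t:fixed}
For every $m\geq3$ and every sequence $(i_k)$ in $\{1,\dots,m\}$ there are an
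$(\eps,\gamma)$-admissible collection in $\R^7$, with $S=\{0\}$ and
$\eps\leq12\gamma/m$, and a starting point $x_0\neq0$, such that all
projections in \eqref{e:alg} are unique and $\norm{x_k}$ is nondecreasing. If
at least three indices occur infinitely often, then $\norm{x_k}\to\infty$.
\end{mythm}
\begin{proof}
All asymptotic statements refer to $h\to0$ with $m$ fixed.

\emph{Step 1: a curve that stays away from itself.} In $\Cx^3$ let
\[
c(\sigma):=3^{-1/2}\left(e^{\ii\nu\sigma},~e^{\ii\nu h^{2/3}\sigma},~
e^{\ii\nu h^{4/3}\sigma}\right),
\]
where $\nu\in[1,\sqrt3]$ makes the speed equal to $1$. Put $\eta:=2h$. Suppose
that $\xi=O(1/h)$ and $\norm{c(\xi)-c(0)}=O(h)$. The third coordinate gives
$\xi=O(h^{-1/3})$, the second then gives $\xi=O(h^{1/3})$, and the first gives
$\xi=O(h)$. Hence $|\xi|=\norm{c(\xi)-c(0)}+o(h)$.

By \eqref{e:polar} this has the following consequence. Let
$z,z'\in\Cx^3\times\R$ have first components $e^tc(\sigma-\eta t)$ and
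$e^{t'}c(\sigma'-\eta t')$, and let $\norm{z-z'}=O(h)e^t$. Then $t-t'=O(h)$,
and
\begin{equation}\label{e:sep}
\sigma-\sigma'=O(1/h)\quad\Longrightarrow\quad
|\sigma-\sigma'|\leq e^{-t}\norm{z-z'}+o(h).
\end{equation}

\emph{Step 2: the sets.} Cut $(i_k)$, from the left, into maximal \emph{runs}
with at most two distinct indices. Let $a_r$ be the first index of run
$r\geq1$, and let $b_r$ be the other. Then $a_r$ does not occur in run $r-1$.
For run $r$ create a \emph{station} at position $3rh$ carrying the index $a_r$,
and a station at $(3r+1)h$ carrying both $a_r$ and $b_r$. An infinite last run
may have only one index, in which case we omit its second station. Add a
station at $h$ that carries no index. Let $\sigma_0<\sigma_1<\cdots$ be the
positions of the stations. Consecutive positions differ by $h$ or $2h$.

Let $z_0:=(c(\sigma_0),0)$, and let $z_{n+1}$ be the projection of $z_n$ onto
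$\Sigma_{\sigma_{n+1}}\times\{0\}$. Write $\norm{z_n}=e^{t_n}$. Lemma
\ref{l:spiral} gives $h^2\leq t_{n+1}-t_n\leq3h^2$. Therefore
\begin{equation}\label{e:near}
|\sigma_n-\sigma_{n'}|\leq2|t_n-t_{n'}|/h.
\end{equation}
Put $s_1:=1$ and $s_i:=-1$ for $i\geq2$. Let $\set_i$ be the union of the cone
\[
L_i:=\{(y,s_imh\norm y)\mid y\in\Cx^3\}
\]
and, for each station $n$ that carries $i$, the arc
\[
t\mapsto e^t\big(c(\sigma_n-\eta t),~s_ih\max\{t_n-1-t,0\}\big),
\qquad t_n-1-m\leq t\leq t_n+1.
\]
Each bounded set meets only finitely many arcs, so $\set_i$ is closed. The
inner end of each arc lies on $L_i$. Move inwards along the arcs and along the
rays of $L_i$. Lemma \ref{l:curve} then gives \eqref{e:sub}, with respect to
$\{0\}$, for $\eps=\sqrt5\,h$.

\emph{Step 3: linear regularity.} Let $\gamma:=mh/5$, so that
$\eps\leq12\gamma/m$. Suppose that $x\neq0$ and that every $\set_i$ contains a
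point $p_i$ within $\gamma\norm x$ of $x$. The last coordinate of $p_1$ is
nonnegative and that of $p_2$ is nonpositive. So the last coordinate of each
$p_i$ has modulus at most $2\gamma\norm x$, and $p_i\notin L_i$. Thus $p_i$
lies on the arc of a station $n_i$ that carries $i$, with parameter
$\log\norm x+O(h)$. In particular $|t_{n_i}-t_{n_j}|\leq m+3$. By
\eqref{e:near} and \eqref{e:sep},
\[
|\sigma_{n_i}-\sigma_{n_j}|\leq2mh/5+o(h)\qquad\text{for all }i,j.
\]
But these stations carry all $m$ indices, so they belong to at least
$\lceil m/2\rceil$ different runs. Two of them are therefore at least
$(3\lceil m/2\rceil-4)h\geq mh/2$ apart. This contradiction shows that
$S=\{0\}$ and that \eqref{e:lin} holds.

\emph{Step 4: the iterates.} Take $x_0:=z_0$. We claim that the iterates visit
$z_0,z_1,\dots$ in order. They advance at the first occurrence of $a_r$ in run
$r$ and at the first occurrence of $b_r$ in that run. At all other steps the
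current station carries the index used, and there is no move.

Consider a step at which an advance from $z_n$ is due. Let $i$ be its index and
put $\ell:=\sigma_{n+1}-\sigma_n$. Station $n+1$ carries $i$. Every other
station that carries $i$ is at least $\ell+h$ away from $\sigma_n$. Indeed, if
$i=a_r$, then $\sigma_n=(3r-2)h$ and $\ell=2h$, and the other positions are at
most $(3r-5)h$ or at least $(3r+1)h$. If $i=b_r$, then $\sigma_n=3rh$ and
$\ell=h$, and the other positions are at most $(3r-2)h$ or at least $(3r+3)h$.

Since $z_{n+1}\in\set_i$, a point $p\in P_{\set_i}z_n$ lies within
$\ell e^{t_n}\leq2he^{t_n}$ of $z_n$. The distance from $z_n$ to $L_i$ is
$(m+o(1))he^{t_n}$, and $m\geq3$. So $p$ lies on the arc of a station $n'$,
with parameter $t_n+O(h)$, and hence $|t_{n'}-t_n|\leq m+2$. By \eqref{e:near}
and \eqref{e:sep} we have $|\sigma_{n'}-\sigma_n|\leq\ell+o(h)$, so $n'=n+1$.
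For parameters $t_n+O(h)$ this arc lies in $\Sigma_{\sigma_{n+1}}\times\{0\}$.
Thus $p=z_{n+1}$, as claimed. If three indices occur infinitely often, there
are infinitely many runs and $t_n\to\infty$.
\end{proof}

For the cyclic order the same idea works in the plane and gives a better
constant.

\begin{myprop}[cyclic projections in the plane]\label{p:cyc}
Let $m\geq3$ and $\theta>1/(m-1)$. There is an $(\eps,\gamma)$-admissible
collection in $\R^2$, with $S=\{0\}$ and $\eps\leq\theta\gamma$, on which
cyclic projections tend to infinity from every nonzero point of $\set_m$.
\end{myprop}
\begin{proof}
Fix $\beta$ with $1<\beta<(m-1)\theta$. Take $c(\sigma):=e^{\ii\sigma}$,
$h:=2\pi/(mq)$ for a large integer $q$, and $\eta:=\beta h/2$. Let $\set_i$ be
the union of the finitely many spirals $\Sigma_{nh}$ with $n\equiv i\pmod m$.
Lemma \ref{l:curve} gives \eqref{e:sub} with $\eps=\eta$.

Let $z\in\Sigma_{nh}$ be nonzero, and let $z'\in\Sigma_{n'h}$ satisfy
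$\norm{z-z'}=O(h)\norm z$. By \eqref{e:polar}, the distance from $nh$ to $n'h$
modulo $2\pi$ is at most $\norm{z-z'}/\norm z+o(h)$. It follows that any $m$
points, one from each set and all within $O(h)\norm x$ of a point $x\neq0$,
have diameter at least $(m-1-o(1))h\norm x$. So $S=\{0\}$ and \eqref{e:lin}
holds with $\gamma=(m-1-o(1))h/2$. For large $q$ we have
$\eps\leq\theta\gamma$.

Since $m-1\geq2$, the same estimate shows that the projection of a nonzero
point of $\Sigma_{nh}$ onto the next set lies on $\Sigma_{(n+1)h}$. By Lemma
\ref{l:spiral}, each step increases $\log\norm{x_k}$ by
$(\beta-1)h^2/2+O(h^3)$.
\end{proof}

This completes the proof of Theorem \ref{t:main}.

\section{Concluding Remarks}

Our limitations concern methods that apply one unrelaxed projector at a time.
For fixed orders some restriction of this kind is needed. The bound
\eqref{e:step} holds for all $i$ with the same point $s$. By convexity of the
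norm, the deterministic iteration
$x_k\in\frac1m\sum_iP_{\set_i}x_{k-1}$ therefore satisfies the estimate of
Theorem \ref{t:greedy}(b). We do not know whether weights and relaxation
parameters fixed in advance, in the generality of \cite{BB}, can do better than
$m^{-1/2}$.

The examples make essential use of the freedom in the notion of subregularity.
Their sets have several branches close to one another, so they are not
$(\eps,\delta)$-regular in the stronger sense of \cite{BLPW,DP}, where $s$ in
\eqref{e:sub} ranges over the set itself. The guarantees of Section
\ref{s:conv} apply to that smaller class, but we have not shown that they are
sharp there. It also remains open whether the exponent $3/4$ persists in a
fixed dimension. In each fixed dimension at least $5$, Theorems \ref{t:RRconv}
and \ref{t:obl} only place the tolerance of reshuffling between the orders
$m^{-3/4}$ and $m^{-1/2}$.

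\end{document}
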